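# Surplus excitation and the noise margin of a simple data-driven model predictive control approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much offline measurement noise a simple data-driven model predictive control (MPC) scheme without terminal ingredients tolerates as its horizon $L$ grows. The answer depends on a quantity that is irrelevant for exact data: the number $d$ by which the order of excitation exceeds the order required by the Fundamental Lemma. For minimal linear plants with input constraints, long enough horizons and suitably scaled weights, we prove exponential stability whenever the ratio of noise to excitation is below a constant times $\sqrt{(d+1)/(L+d)}$. This order is sharp. For every single-input plant without poles on the unit circle, and large $L/(d+1)$, we construct bounded, uniformly exciting data for which noise of this order makes the origin repelling. This happens for all sufficiently small regularization weights and sufficiently large slack weights. For $d=0$, the destabilizing noise is a constant sensor offset of order $L^{-1/2}$, and shortening the horizon by a bounded number of steps restores stability.

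## I. Introduction

Data-driven MPC replaces the prediction model by Hankel matrices built from one recorded trajectory. Its simplest robust version has no terminal ingredients and handles noise through a slack variable and a quadratic regularization. Bongard, Berberich, Köhler and Allgöwer [1] proved that this scheme is practically stabilizing under two conditions, imposed in this order: the horizon $L$ is long enough, and the noise is below a threshold that depends on the chosen $L$. The threshold obtained from their proof shrinks with $L$, exponentially so for unstable plants. Thus the scheme's only stabilizing ingredient, a long horizon, appears to cost robustness. We ask whether this cost is real and what determines it.

The answer involves the order of excitation. For a plant of order $n$ and a past window of length $l$, exact data should be persistently exciting of order $L+l+n$, and any further excitation is redundant. We show that, with noisy data, the surplus over this order governs the worst-case noise margin.

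### Related work

The scheme rests on the Fundamental Lemma [2] and on the formulation in [3]. Closed-loop guarantees for noisy data are given in [1], [4], [5] and, for a related scheme, in [6]. These results treat a fixed horizon and use excitation of the minimal order. Quantitative versions of the Fundamental Lemma [7], [8] bound singular values of the data matrix in terms of the excitation *level*. The minimal *order* is shown to be necessary for a universal experiment in [9]. The effect of poorly conditioned inputs is studied in [10], and the need to scale the regularization with the data length is observed in [11].

For MPC with a one-step model, mismatch bounds that are uniform in the horizon are derived in [12], and exponential stability with input-output surrogate models is proved in [13]. Those arguments do not cover noisy Hankel matrices, whose predictions need not follow any one-step model. Known limitations of data-driven control include statistical risk bounds [14] and destabilization by data poisoning [15]. To our knowledge, neither the true dependence of the noise margin on the horizon nor the role of surplus excitation has been identified.

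### Contribution

Suppose the input is exciting of order $L+l+n+d$ with level $\rho$, and define
$$\kappa(L,d):=\sqrt{\frac{d+1}{L+d}}\le 1 .$$

First, we prove that the scheme of [1], with long enough horizon and suitable weights, tolerates offline noise up to a constant times $\rho\,\kappa(L,d)$. The constant is independent of $L$, $d$ and the data length. Hence excitation of twice the usual order removes the dependence on the horizon.

Second, we prove that the factor $\kappa(L,d)$ cannot be improved. This lower bound holds for every single-input plant without poles on the unit circle, including open-loop stable ones, when $L/(d+1)$ is large and the weights are small on the coefficient vector and large on the slack. The data we construct are bounded, and their excitation level is within a constant factor of the best possible.

### Outline

Section II contains preliminaries. Section III proves stability, and Section IV proves sharpness. Section V revisits the example of [1], and Section VI concludes. The main construction is in the Appendix.

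### Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a polynomial, $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$-norms of its coefficients. The shift is $(qs)_k=s_{k+1}$, and $s_{[i,j]}$ stacks $s_i,\dots,s_j$. For a sequence $s$ and a vector $\alpha$, let $(s\star\alpha)_k=\sum_i\alpha_is_{k+i}$. The Hankel matrix of depth $K$ of $s_{[0,N-1]}$ is then given by $H_K(s)\alpha=(s\star\alpha)_{[0,K-1]}$, $\alpha\in\mathbb R^{N-K+1}$. The letter $c$ denotes constants that may change from line to line.

## II. Preliminaries

### A. Problem setting

The plant is
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $n\ge1$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. Throughout, it is controllable and observable. The input must lie in a closed set $\mathbb U$ with $0\in\operatorname{int}\mathbb U$, and there are no output constraints. The stage cost is $\ell(u,y)=u^\top Ru+y^\top Qy$ with $Q,R\succ0$.

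The offline data are $u^{\rm d}_k$ and $\tilde y^{\rm d}_k=y^{\rm d}_k+\varepsilon^{\rm d}_k$ for $0\le k<N$, where $(u^{\rm d},y^{\rm d})$ is a trajectory of (1) and
$$\sum_{k=0}^{N-1}\|\varepsilon^{\rm d}_k\|^2\le N\bar\varepsilon^2 . \tag{2}$$
Noise bounded pointwise by $\bar\varepsilon$ satisfies (2). The online measurements are $\tilde y_t=y_t+\varepsilon_t$.

### B. Extended state and image representation

Fix an upper bound $l$ on the lag of (1). The extended state is $\xi_t=(u_{[t-l,t-1]},y_{[t-l,t-1]})$, and $\tilde\xi_t$ is its measured version. By observability, $x_t=T\xi_t$ for some matrix $T$. Let
$$W(\xi_t)=\sum_{k=1}^l\frac{l+1-k}{l}\,\ell(u_{t-k},y_{t-k}),\qquad \epsilon_{\rm o}=\frac{\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\}}{l}.$$
Then $W(\xi)\ge\epsilon_{\rm o}\|\xi\|^2$ and
$$W(\xi_{t+1})\le W(\xi_t)+\ell(u_t,y_t)-\epsilon_{\rm o}\|\xi_t\|^2. \tag{3}$$

Define $\chi(z)=\det(zI-A)=\sum_i\chi_iz^i$, $X(z)=\operatorname{adj}(zI-A)B$ and $\mathcal N(z)=CX(z)+D\chi(z)$. The following facts are essentially standard.

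**Lemma 1.**

(i) Every trajectory of (1) satisfies $\chi(q)y=\mathcal N(q)u$.

(ii) The trajectories of (1) are exactly the sequences
$$(x,u,y)=\big(X(q)g,\ \chi(q)g,\ \mathcal N(q)g\big) \tag{4}$$
with $g_k\in\mathbb R^m$. If $x$ and $u$ vanish from time $S$ on, then $g$ can be chosen to vanish from time $S+nm$ on, with $\|g\|\le c_S\|(u,y)\|$. Here $c_S$ depends only on $S$ and the plant.

(iii) If $m=1$ and $K\ge l$, then $g_{[0,K+n-1]}\mapsto(u,y)_{[0,K-1]}$ is a bijection onto the trajectories of length $K$. The map and its inverse are bounded uniformly in $K$.

*Proof.* The product of $zI-A$ and its adjugate, in either order, is $\chi(z)I$. This gives (i) and shows that (4) is a trajectory. By controllability, the coefficients of $X$ span $\mathbb R^n$, so $g_{[0,n-1]}$ can be chosen to produce any $x_0$. Since $\chi$ is monic, the remaining samples can be chosen to produce any input.

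For $m=1$ these choices are unique. By observability, any $l$ consecutive samples of $(u,y)$ then determine, through a fixed linear map, the $l+n$ samples of $g$ that generate them. This proves (iii).

For the support claim, let $\mathcal G=\{g:\chi(q)g=0,\ X(q)g=0\}$. This space is shift-invariant and has dimension at most $nm$, so $q^{nm}\mathcal G=q^{S+nm}\mathcal G$. Since $q^Sg\in\mathcal G$, some $g'\in\mathcal G$ satisfies $q^{S+nm}g=q^{S+nm}g'$. Replace $g$ by $g-g'$. The trajectories in question form a finite-dimensional space, so this choice can be made linearly, which gives the norm bound. ∎

### C. Excitation with a surplus

Following [7], but normalizing by the data length, we call $u^{\rm d}$ *$\rho$-exciting of order $P$* if
$$H_P(u^{\rm d})H_P(u^{\rm d})^\top\succeq\rho^2NI,\qquad\rho>0.$$
This implies the same property for all smaller orders. If $\|u^{\rm d}_k\|\le1$ for all $k$, then $\rho\le1$. From now on,
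$$K=L+l,\qquad P=K+n+d,$$
and the integer $d\ge0$ is called the *surplus*. The assumption in [1] corresponds to $d=0$.

## III. Stability with surplus excitation

### A. Data-driven MPC scheme

At time $t$, the scheme solves
$$\begin{aligned}J^*=\min_{\alpha,\sigma,\bar u,\bar y}\ &\sum_{k=l}^{K-1}\ell(\bar u_k,\bar y_k)+\lambda_\alpha\|\alpha\|^2+\lambda_\sigma\|\sigma\|^2\\ \text{s.t. }\ &\bar u=H_K(u^{\rm d})\alpha,\qquad \bar y+\sigma=H_K(\tilde y^{\rm d})\alpha,\\ &(\bar u_{[0,l-1]},\bar y_{[0,l-1]})=\tilde\xi_t,\qquad \bar u_k\in\mathbb U\ \ (l\le k<K),\end{aligned} \tag{5}$$
and applies $u_t=\bar u^*_l$. This is the robust scheme of [1], with the window indexed from $0$ and the factors $\bar\varepsilon^{\pm1}$ absorbed into the weights $\lambda_\alpha\ge0$ and $\lambda_\sigma>0$. A minimizer exists whenever (5) is feasible, and any minimizer may be used.

### B. Main technical result

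The surplus allows a short trajectory to be synthesized at $d+1$ different positions of a deeper Hankel matrix. The noise cannot be large at all of them.

**Lemma 2.** Let $u^{\rm d}$ be $\rho$-exciting of order $P$, and let (2) hold. Let $w=(u,y)$ be a trajectory whose state and input vanish from time $S$ on, where $S+nm\le K+n$. Then there is $\alpha$ with $H_K(u^{\rm d})\alpha=u_{[0,K-1]}$, $H_K(y^{\rm d})\alpha=y_{[0,K-1]}$ and
$$\|\alpha\|\le\frac{c_S\|w\|}{\rho\sqrt N},\qquad \|H_K(\varepsilon^{\rm d})\alpha\|\le \frac{c_S\,\bar\varepsilon}{\rho\,\kappa(L,d)}\|w\|, \tag{6}$$
where $c_S$ depends only on $S$, $l$ and the plant.

*Proof.* Take $g$ from Lemma 1(ii). It is supported in $[0,S'-1]$, where $S'=S+nm$. Let $\Gamma$ be the pseudoinverse of $H_P(u^{\rm d})$, so that $\|\Gamma\|\le1/(\rho\sqrt N)$. By (2),
$$\|H_P(\varepsilon^{\rm d})\Gamma\|_F^2\le PN\bar\varepsilon^2\|\Gamma\|^2\le P\bar\varepsilon^2/\rho^2 .$$
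Each of the $P$ block columns of this matrix belongs to at most $S'$ of the windows $[j,j+S'-1]$, $0\le j\le d$. Hence, for some $j$, the columns in window $j$ have squared Frobenius norm at most $S'P\bar\varepsilon^2/((d+1)\rho^2)$.

Let $g^{(j)}\in\mathbb R^{mP}$ be $g$ delayed by $j$ steps, and set $\beta=\Gamma g^{(j)}$. Then
$$H_P(u^{\rm d})\beta=g^{(j)},\qquad \|\beta\|\le\frac{\|g\|}{\rho\sqrt N},\qquad \|H_P(\varepsilon^{\rm d})\beta\|\le\sqrt{\frac{S'P}{d+1}}\,\frac{\bar\varepsilon}{\rho}\|g\| .$$
Define $\alpha_i=\sum_{k=0}^n\chi_k\beta_{i-j-k}$, with $\beta$ extended by zero. Since $j+n+N-P\le N-K$, this gives $\alpha\in\mathbb R^{N-K+1}$. For every data sequence $s$,
$$(s\star\alpha)_k=\big(\chi(q)(s\star\beta)\big)_{k+j},\qquad 0\le k<K.$$
For $s=u^{\rm d}$, the right-hand side is $(\chi(q)g)_k=u_k$. For $s=y^{\rm d}$, it is $(\mathcal N(q)g)_k=y_k$ by Lemma 1(i). Passing from $\beta$ to $\alpha$ increases both norms by at most the factor $\|\chi\|_1$. Finally, $P\le(l+n+1)(L+d)$, which gives (6). ∎

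### C. Closed-loop stability guarantees

Let $V_S(x)$ be the minimum of $\sum_{k<S}\ell(u_k,y_k)$ for the true plant started at $x$, over inputs in $\mathbb U$. Let $V_\infty$ be the corresponding infinite-horizon cost.

**Theorem 1 (Stability).** For every $\bar Y>0$ there are $L_0$, $\theta\in(0,1]$, $c>0$ and $\varrho\in(0,1)$, depending only on the plant, $l$, $Q$, $R$, $\mathbb U$ and $\bar Y$, such that the following holds. Let $L\ge L_0$ and $d\ge0$. Let $u^{\rm d}$ be $\rho$-exciting of order $L+l+n+d$, and let (2) hold with
$$\bar\varepsilon\le\theta\,\rho\,\kappa(L,d). \tag{7}$$
Let the weights be positive and satisfy
$$\frac{N\bar\varepsilon^2}{\theta}\le\lambda_\alpha\le\theta N\rho^2,\qquad \lambda_\sigma\ge\frac1\theta,\qquad\lambda_\sigma\bar\varepsilon^2\le\theta\rho^2 . \tag{8}$$
If $V_\infty(x_0)+W(\xi_0)\le\bar Y$ and $\sqrt{\lambda_\sigma}\sup_k\|\varepsilon_k\|\le\theta$, then (5) is feasible at all times, $u_t\in\mathbb U$, and
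$$\|\xi_t\|\le c\varrho^t\|\xi_0\|+c\sqrt{\lambda_\sigma}\,\sup_k\|\varepsilon_k\| . \tag{9}$$

*Proof.* As in [1] and [16], we add $W$ to a value function. Here we take that of the true plant on a fixed horizon $S$, namely $Y(\xi)=V_S(T\xi)+W(\xi)$. Part I chooses $S$. Parts II and III bound $J^*$ from above and below, and Part IV combines the bounds.

**Part I.** There are $r_0,c_0>0$ such that every $x$ with $\|x\|\le r_0$ can be steered to zero in $n$ admissible steps at cost at most $c_0\|x\|^2$. Distinguishing the cases $\|T\xi\|\le r_0$ and $\|T\xi\|>r_0$ gives a constant $\gamma$, independent of $S$, with
$$\epsilon_{\rm o}\|\xi\|^2\le Y(\xi)\le\gamma\|\xi\|^2\quad\text{whenever }Y(\xi)\le\bar Y. \tag{10}$$

Let $S$ be a multiple of $l$, and suppose $Y(\xi_t)\le\bar Y$. Split a minimizer for $V_S(x_t)$ into blocks of length $l$. One block costs at most $lV_S(x_t)/S$, so the state at its end has squared norm at most $\|T\|^2V_S(x_t)/(\epsilon_{\rm o}S)$. For large $S$, this is at most $r_0^2$, and we steer from there to zero. The resulting admissible trajectory is at rest after $S+n$ steps and costs at most $(1+c_1/S)V_S(x_t)$, where $c_1=c_0\|T\|^2/\epsilon_{\rm o}$.

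Fix $S$ so large that, in addition, $(2c_1+1)\gamma/S\le\epsilon_{\rm o}/4$, and set $L_0=S+nm$. Below, $c$ may depend on $S$, but not on $\theta$, $L$, $d$, the weights or the data.

**Part II.** Prepend $\xi_t$ to this trajectory. The result $w=(u,y)$ satisfies $\|w\|\le c\|\xi_t\|$ and is at rest from time $l+S+n$ on. Take $\alpha$ from Lemma 2 and $\bar u=u_{[0,K-1]}$. For $k\ge l$, set $\bar y_k=y_k+(\varepsilon^{\rm d}\star\alpha)_k$ and $\sigma_k=0$. For $k<l$, the constraints of (5) determine $\bar y_k$ and $\sigma_k$. This candidate is feasible.

By (2) and the Cauchy–Schwarz inequality, every vector $\alpha$ satisfies
$$\|(\varepsilon^{\rm d}\star\alpha)_k\|\le\sqrt N\,\bar\varepsilon\,\|\alpha\|,\qquad 0\le k<K. \tag{11}$$
Write $e_t=\|\tilde\xi_t-\xi_t\|$. From (6)–(8) and (11),
$$\|H_K(\varepsilon^{\rm d})\alpha\|\le c\theta\|\xi_t\|,\qquad\sqrt{\lambda_\alpha}\|\alpha\|\le c\sqrt\theta\|\xi_t\|,\qquad\sqrt{\lambda_\sigma}\|\sigma\|\le c\sqrt\theta\|\xi_t\|+\sqrt{\lambda_\sigma}\,e_t .$$
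The triangle inequality now gives
$$\sqrt{J^*}\le\sqrt{(1+c_1/S)V_S(x_t)}+c\sqrt\theta\|\xi_t\|+\sqrt{\lambda_\sigma}\,e_t . \tag{12}$$

**Part III.** For an optimal solution, let $\hat y=H_K(y^{\rm d})\alpha^*$. Then $(\bar u^*,\hat y)$ is a trajectory of (1). By (8) and (11),
$$\|\hat y_k-\bar y_k^*\|\le\|\sigma^*\|+\sqrt N\bar\varepsilon\|\alpha^*\|\le2\sqrt{\theta J^*},\qquad 0\le k<K.$$
Hence the state of this trajectory at index $l$ is within $c(e_t+\sqrt{\theta J^*})$ of $x_t$. Apply $\bar u^*_l,\dots,\bar u^*_{l+S}$ to the plant in state $x_t$. The resulting $S+1$ outputs differ from $\bar y^*_{[l,l+S]}$ by at most $c(e_t+\sqrt{\theta J^*})$. Therefore
$$\sqrt{\ell(u_t,y_t)+V_S(x_{t+1})}\le(1+c\sqrt\theta)\sqrt{J^*}+ce_t . \tag{13}$$

**Part IV.** Insert (12) into (13), using (10) and $\theta\le1\le\lambda_\sigma$. Squaring with $(a+b)^2\le(1+1/S)a^2+(1+S)b^2$ gives
$$\ell(u_t,y_t)+V_S(x_{t+1})\le V_S(x_t)+(\epsilon_{\rm o}/4+c\theta)\|\xi_t\|^2+c\lambda_\sigma e_t^2 .$$
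Add (3) and choose $\theta$ so that $c\theta\le\epsilon_{\rm o}/4$. Then
$$Y(\xi_{t+1})\le\Big(1-\frac{\epsilon_{\rm o}}{2\gamma}\Big)Y(\xi_t)+c\lambda_\sigma e_t^2 .$$
Since $\lambda_\sigma e_t^2\le l\theta^2$, the set $\{Y\le\bar Y\}$ is invariant for small $\theta$. It contains $\xi_0$ because $V_S\le V_\infty$. Iterating and using (10) proves (9). ∎

The offline noise does not appear in (9). With exact online measurements, the origin is therefore exponentially stable.

**Remark 1.** Under (7), condition (8) holds for
$$\lambda_\alpha=N\rho\bar\varepsilon,\qquad\lambda_\sigma=\rho/\bar\varepsilon\qquad(\bar\varepsilon>0). \tag{14}$$
This is the scaling in $\bar\varepsilon$ used in [1]. Condition (8) also holds for the noise-independent weights $\lambda_\alpha=\theta N\rho^2$ and $\lambda_\sigma=1/\theta$, for which (9) has a fixed linear gain.

**Remark 2.** For a constant offset, $\|H_K(\varepsilon^{\rm d})\|=\bar\varepsilon\sqrt{K(N-K+1)}$. Arguments that compare this norm with $\rho\sqrt N$ therefore cannot go beyond $\bar\varepsilon\sim\rho/\sqrt L$, whatever the surplus. For $d\ge L$, Theorem 1 guarantees stability even when $\|H_K(\varepsilon^{\rm d})\|$ exceeds $\rho\sqrt N$ by a factor of order $\sqrt L$.

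## IV. Sharpness of the noise margin

In this section, $m=1$, the matrix $A$ has no eigenvalue on the unit circle, and $h:=l+n$.

The mechanism is simplest for $d=0$. A sensor offset $\epsilon$ adds $\epsilon\sum_i\alpha_i$ to each of the $L$ predicted outputs. If $\epsilon\sqrt L$ is large, the optimizer keeps $\sum_i\alpha_i$ close to zero. We construct data for which this sum is approximately $g_0-g_h/10$, where $g$ generates the planned trajectory through (4). The controller then enforces the unstable recursion $g_{t+h}\approx10g_t$. The difficulty is to achieve this with data that are both bounded and uniformly exciting.

### A. Main technical result

**Lemma 3.** Let $0<\delta\le1/100$. There is $c_\delta$, depending only on $\delta$, $h$ and $\chi$, with the following property. For all integers $\tau\ge1$ and $M\ge c_\delta\tau$, there are real polynomials $a,b$ with $\deg a=M$, a real sequence $g^{\rm d}$ and a real $\tau$-periodic sequence $\phi$ such that:

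(a) $a(q)g^{\rm d}=b(q)\phi$, where $\|a-(1-z^h/10)\|\le5\delta$ and $\|b-1\|_1\le1/5$.

(b) $|g^{\rm d}_t|\le c_\delta$ and $|\phi_t|\le c_\delta$ for $0\le t<5M$.

(c) For $s=g^{\rm d}$ and for $s=\chi(q)g^{\rm d}$, every real polynomial $f$ with $\deg f<M+\tau$ satisfies
$$M\|f\|^2\le c_\delta\|(f(q)s)_{[0,2M-1]}\|^2 .$$

(d) Every solution of $a(q)g=0$ satisfies $\|g_{[0,2M-1]}\|\le c_\delta\|g_{[0,M-1]}\|$.

The proof is in the Appendix.

### B. Closed-loop instability

**Theorem 2 (Instability).** Suppose $m=1$ and $A$ has no eigenvalue on the unit circle. There are constants $\rho_1,\theta_1,r_1,c_*>0$ and a norm $\|\cdot\|_*$ on the extended states of (1), depending only on the plant, $l$, $Q$, $R$ and $\mathbb U$, such that the following holds. For all $d\ge0$ and $L\ge c_*(d+1)$, there are a trajectory $(u^{\rm d},y^{\rm d})$ of length $N\le c_*L$ and a $(d+1)$-periodic noise sequence $\varepsilon^{\rm d}$ with these properties:

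(i) $|u^{\rm d}_k|\le1$, $\|y^{\rm d}_k\|\le1$, and $u^{\rm d}$ is $\rho_1$-exciting of order $L+l+n+d$.

(ii) $\|\varepsilon^{\rm d}_k\|\le c_*\kappa(L,d)$ for all $k$.

(iii) Let $0\le\lambda_\alpha\le\theta_1N$ and $\lambda_\sigma\ge1/\theta_1$, and let the online measurements be exact. Whenever $\|\xi_t\|_*\le r_1$, Problem (5) is feasible and every minimizer leads to
$$\|\xi_{t+1}\|_*\ge10^{1/(2h)}\|\xi_t\|_* .$$

*Proof.* Part I defines the data, and Part II bounds the optimal cost. Parts III and IV derive the unstable recursion. Constants $c$ are independent of $\delta$, which is fixed at the end, while constants $c_\delta$ may depend on it. Neither depends on $L$ or $d$. We take $L/(d+1)$ large in terms of $\delta$.

**Part I.** Apply Lemma 3 with $\tau=d+1$ and $M=K+n-1$, so that $M+\tau=P$. Set $N=2M+P-1\le4M$ and
$$u^{\rm d}=\chi(q)g^{\rm d},\qquad y^{\rm d}=\mathcal N(q)g^{\rm d},\qquad\varepsilon^{\rm d}=\epsilon\,\phi\,\mathbf e,\qquad\epsilon=\delta^{-1}\sqrt{\tau/L}\le1,$$
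where $\mathbf e\in\mathbb R^p$ is a unit vector. The matrix $H_P(u^{\rm d})$ has $2M$ columns. By Lemma 3(b) and (c), properties (i) and (ii) hold after data and noise are multiplied by a small constant depending on $\delta$. Such a scaling is equivalent to scaling $\lambda_\alpha$, so it suffices to prove (iii) for the unscaled data.

**Part II.** Write $\xi=\xi_t$. By Lemma 1(iii), $\xi$ is generated by a unique vector $(\gamma_0,\dots,\gamma_{h-1})$. Lemma 3(a) gives $|a_h|\ge1/20$. Define
$$g_k=\gamma_k\ \ (k<h),\qquad g_h=-\frac1{a_h}\sum_{k<h}a_k\gamma_k,\qquad g_k=0\ \ (h<k\le M).$$
Then $(a(q)g)_0=0$, and we continue $g$ as a solution of $a(q)g=0$. We have $\|g_{[0,M]}\|\le c\|\xi\|$, and Lemma 3(d) gives $\|g_{[0,P-1]}\|\le c_\delta\|\xi\|$.

By Lemma 3(c), there is $\alpha\in\mathbb R^{2M}$ with $g^{\rm d}\star\alpha=g$ on $[0,P-1]$ and $\|\alpha\|^2\le c_\delta\|\xi\|^2/N$. Pad $\alpha$ with zeros to length $N-K+1$. By Lemma 3(a), the $\tau$-periodic sequence
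$$b(q)(\phi\star\alpha)=a(q)(g^{\rm d}\star\alpha)$$
vanishes on $[0,\tau-1]$, and hence everywhere. Since $\|b-1\|_1<1$, it follows that $\phi\star\alpha=0$.

Thus $\alpha$ annihilates the noise. With $\sigma=0$, it is feasible for (5) whenever $\xi$ lies in a fixed neighborhood of the origin. Choose $\theta_1\le\delta^2$ so small that $\lambda_\alpha\|\alpha\|^2\le\|\xi\|^2$. Then $J^*\le c\|\xi\|^2$, so every minimizer satisfies
$$\|(\bar u^*,\bar y^*)\|\le c\|\xi\|,\qquad\|\sigma^*\|\le c\delta\|\xi\|. \tag{15}$$

**Part III.** Let $g^*=g^{\rm d}\star\alpha^*$ and $\psi=\phi\star\alpha^*$. On $[0,K-1]$,
$$\bar u^*=\chi(q)g^*,\qquad\bar y^*+\sigma^*=\mathcal N(q)g^*+\epsilon\,\psi\,\mathbf e .$$
Consequently, on $K-n$ samples,
$$\chi(q)(\bar y^*+\sigma^*)-\mathcal N(q)\bar u^*=\epsilon\,\big(\chi(q)\psi\big)\,\mathbf e .$$
By (15), the left-hand side has norm at most $c\|\xi\|$. These samples contain at least $L/(2\tau)$ periods of $\psi$. Since $|\chi|$ is bounded below on the unit circle, the discrete Fourier transform over one period gives $\epsilon\sqrt{L/\tau}\,\|\psi_{[0,\tau-1]}\|\le c\|\xi\|$. Therefore
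$$\max_k|\psi_k|\le c\delta\|\xi\|,\qquad\epsilon\|\psi_{[0,K-1]}\|\le c\|\xi\|. \tag{16}$$

By (15), (16) and Lemma 1(iii), $\|g^*_{[0,M]}\|\le c\|\xi\|$. Lemma 3(a) gives $(a(q)g^*)_0=(b(q)\psi)_0$, and so
$$|g^*_0-g^*_h/10|\le5\delta\|g^*_{[0,M]}\|+\tfrac65\max_k|\psi_k|\le c\delta\|\xi\|. \tag{17}$$

**Part IV.** By (15) and (16), the first $l$ samples of the trajectory generated by $g^*$ differ from $\xi$ by at most $c\delta\|\xi\|$. Hence $|g^*_k-\gamma_k|\le c\delta\|\xi\|$ for $k<h$.

The next extended state is generated by $(\gamma_1,\dots,\gamma_h)$, where $\gamma_h$ is determined by the applied input:
$$\gamma_h+\sum_{i<n}\chi_i\gamma_{l+i}=\bar u^*_l=g^*_h+\sum_{i<n}\chi_ig^*_{l+i}.$$
Together with (17), this yields $|\gamma_h-10\gamma_0|\le c\delta\|\xi\|$.

Define $\|\xi\|_*^2=\sum_{i<h}10^{-2i/h}\gamma_i^2$. The map $(\gamma_0,\dots,\gamma_{h-1})\mapsto(\gamma_1,\dots,\gamma_{h-1},10\gamma_0)$ multiplies this norm by exactly $10^{1/h}$. Hence
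$$\|\xi_{t+1}\|_*\ge(10^{1/h}-c\delta)\|\xi_t\|_*,$$
and a small enough $\delta$ proves (iii). ∎

Every closed-loop trajectory starting in the punctured ball of radius $r_1$ leaves that ball. The radius does not shrink as $L/(d+1)$ grows, although the noise tends to zero.

### C. The noise margin

Consider the weights (14) and exact online measurements. Call $\bar\varepsilon>0$ *tolerable* if the origin is locally exponentially stable for all data such that $|u^{\rm d}_k|\le1$, $\|\varepsilon^{\rm d}_k\|\le\bar\varepsilon$ and $u^{\rm d}$ is $\rho$-exciting of order $L+l+n+d$. Let $\hat\varepsilon(L,d,\rho)$ be the supremum of all $e$ for which every $\bar\varepsilon\in(0,e]$ is tolerable.

**Corollary 1.** Suppose $m=1$ and $A$ has no eigenvalue on the unit circle. There is $c\ge1$ such that the following statements hold.

(i) For $0<\rho\le\rho_1$ and $L\ge c(d+1)$,
$$\frac{\rho}{c}\sqrt{\frac{d+1}{L+d}}\ \le\ \hat\varepsilon(L,d,\rho)\ \le\ c\,\rho\sqrt{\frac{d+1}{L+d}} .$$

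(ii) For every $L\ge c$, there are bounded data, $\rho_1$-exciting of order $L+l+n$ and corrupted only by a constant offset of size at most $c/\sqrt L$, and there are weights with this property: the origin is repelling for horizon $L$, but locally exponentially stable for every horizon in $[L_0,L-c]$.

*Proof.* Take $L_0$ and $\theta$ from Theorem 1 with $\bar Y=1$. The lower bound in (i) follows from Theorem 1 and Remark 1.

For the upper bound with $\rho=\rho_1$, take the data of Theorem 2 and $\bar\varepsilon=c_*\kappa(L,d)$. If $L/(d+1)$ is large, the weights (14) lie in the range of Theorem 2(iii). For smaller $\rho$, multiply the data, the noise and $\bar\varepsilon$ by $\rho/\rho_1$. With the weights (14), this leaves the control law unchanged.

For (ii), use the same data and weights with $d=0$ and $\rho=\rho_1$. At a horizon $L'<L$, these data have surplus $L-L'$. Condition (7) then reads $c_*\le\theta\rho_1\sqrt{L-L'+1}$, which holds once $L-L'$ exceeds a constant. ∎

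**Remark 3.** Corollary 1(ii) shows that the failure is not due to uninformative data, since the same record and weights work at a slightly shorter horizon. In the range $L<c(d+1)$, which (i) omits, $\kappa(L,d)$ is bounded below. Theorem 1 then gives a margin independent of the horizon, provided $L\ge L_0$.

**Remark 4.** The proof of Theorem 2 uses only that the regularizer lies between $0$ and $\theta_1N\|\alpha\|^2$. It therefore also covers projection-based regularizers with weight at most $\theta_1N$. For large $L/(d+1)$, it covers every tuning rule with $\lambda_\alpha/N\to0$ and $\lambda_\sigma\to\infty$ as $\bar\varepsilon\to0$, uniformly in $L$ and $N$. We make no claim about heavier regularization.

## V. Example

The linearized reactor considered in [1] has
$$A=\begin{bmatrix}0.9749&-0.0135\\0.0004&0.9888\end{bmatrix},\qquad B=10^{-4}\begin{bmatrix}0.041\\5.934\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix},\qquad D=0.$$
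Both absolute row sums of $A$ are below one, so the plant is stable. It is observable because $A_{21}\ne0$, and controllable because $\det[B\ \ AB]\approx4.8\cdot10^{-9}$. By Corollary 1(ii), a sensor offset of order $L^{-1/2}$ in a suitable, uniformly exciting record makes the scheme destabilize this plant.

This does not conflict with the successful simulation in [1], which uses $L=20$ and a random input of length $N=200$. With $l=2$, the required order is $24$, whereas such an input is almost surely persistently exciting of order $100$. The record thus has a large surplus. Our results suggest evaluating the excitation level of such a record at about twice the required order. We have not computed the constants for this plant, and we do not claim that random inputs exhibit the worst case.

## VI. Conclusion

For data-driven MPC without terminal ingredients, a long horizon can cost robustness, and surplus excitation removes this cost. With suitable weights and long enough horizons, the tolerable offline noise is at least of order $\rho\sqrt{(d+1)/(L+d)}$. This order is exact for single-input plants without poles on the unit circle, in the range of horizons and weights specified above. The lower bound remains open for multi-input plants, for poles on the unit circle and for heavy regularization.

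## Appendix: Proof of Lemma 3

We use two published results.

- **Spencer's theorem [17].** Any $k\le N'$ vectors in $[-1,1]^{N'}$ have a signed sum whose maximum norm is at most $c\sqrt{k\log(eN'/k)}$, with an absolute constant $c$.
- **The large sieve [18].** If the angles $\omega_j$ are $\Delta$-separated modulo $2\pi$ and $\deg f<\tau$, then $\sum_j|f(e^{\mathrm i\omega_j})|^2\le(\tau+2\pi/\Delta)\|f\|^2$.

The idea of using a polynomial approximation of $(1-z)^{-\delta}$ to avoid a logarithmic loss is borrowed from the solution of Steklov's problem in [19].

Parts I and II construct $a$ and locate its zeros. Part III proves a sampling inequality. Parts IV and V construct the data and verify their excitation. Constants $c$ are absolute. Set
$$r=\delta^{-2/M},\qquad\nu=\lfloor M/(4\tau)\rfloor .$$
We take $M/\tau$ so large that $M\ge4\max\{\tau,h\}$, $r^h\le1+\delta$, and $|\chi|$ is bounded below by a fixed positive constant on $1\le|z|\le r$. In particular, $M/(8\tau)\le\nu\le M/(4\tau)$.

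**Part I: The polynomials.** Let $G$ be the Fejér mean of $(1-z)^{-\delta}$:
$$G(z)=\sum_{k<\nu}\Big(1-\frac k\nu\Big)\binom{k+\delta-1}{k}z^k=\frac1{2\pi}\int_{-\pi}^{\pi}\mathcal F_\nu(t)\,(1-ze^{-\mathrm it})^{-\delta}\,dt,\qquad|z|\le1 .$$
The Fejér kernel $\mathcal F_\nu$ is nonnegative, and it is at least $4\nu/\pi^2$ for $|t|\le1/\nu$. The function $(1-z)^{-\delta}$ takes values in the sector $|\arg|\le\pi\delta/2$. Hence, on the closed unit disc,
$$|\arg G(z)|\le\pi\delta/2,\qquad|G(z)|\ge c\,(|1-z|+1/\nu)^{-\delta}. \tag{18}$$
The coefficients of $G$ are positive, and the $k$th is at most $\delta e^\delta k^{\delta-1}$ for $k\ge1$. Thus $\|G-1\|\le2\delta$. Define
$$E(z)=(1-z^h/10)\,G(z^\tau),\qquad\Phi(z)=E(z)+z^ME(1/z),\qquad a(z)=\Phi(z/r).$$
Then $\deg E\le M/2$ and $\deg a=M$.

The polynomial $E(z/r)$ differs from $1-z^h/10$ by at most $2.2\delta+0.1\delta$ in norm. The reflected part of $\Phi$ contains only powers of degree at least $M/2$, so it contributes at most $r^{-M/2}\|E\|\le1.1\delta$ to $a$. This proves the bound on $a$ in (a).

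Put $G_*=G(r^{-\tau})\ge1$. On $\tau$-periodic sequences, $q^\tau$ is the identity, so $a(q)$ acts on them as $G_*b(q)$, where
$$b(z)=1-\frac{z^h}{10r^h}+\frac{G(r^\tau)}{r^MG_*}\Big(z^M-\frac{r^hz^{M-h}}{10}\Big).$$
Positivity of the coefficients gives $G(r^\tau)\le r^{2\tau\nu}G_*\le r^{M/2}G_*$. Hence $\|b-1\|_1\le0.1+1.2\delta\le1/5$. In particular,
$$|a(\zeta)|\ge\tfrac45G_*\qquad\text{whenever }\zeta^\tau=1. \tag{19}$$

**Part II: The zeros.** The polynomial $E$ has no zeros in the closed unit disc. Write $E(e^{\mathrm i\omega})=|E|e^{\mathrm i\vartheta(\omega)}$, where $|\vartheta|<0.2$ by (18). Then
$$\Phi(e^{\mathrm i\omega})=2|E|\,e^{\mathrm iM\omega/2}\cos\big(M\omega/2-\vartheta(\omega)\big).$$
By the intermediate value theorem, the $M$ zeros of $\Phi$ are $z_j=e^{\mathrm i\omega_j}$, $0\le j<M$, with
$$\omega_j=\frac{(2j+1)\pi+t_j}{M},\qquad|t_j|\le0.4 .$$
They are $5/M$-separated, and they form a set closed under conjugation.

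Each zero $w$ of $E$ contributes $\operatorname{Re}\frac{z}{z-w}\le\frac12$ to $\vartheta'$, so $\vartheta'\le M/4$. With $\Delta_j=|1-z_j^\tau|+1/\nu\le3$, it follows from (18) that
$$|\Phi'(z_j)|=|E(z_j)|\,|M-2\vartheta'(\omega_j)|\ge cM\Delta_j^{-\delta}. \tag{20}$$

Let $\mathcal V=(z_j^k)_{0\le j,k<M}$. If all $t_j$ were zero, this matrix would be $\sqrt M$ times a unitary matrix $U$. Expanding $e^{\mathrm it_jk/M}$ in a power series, as in [20], gives
$$\|\mathcal V-\sqrt M\,U\|\le(e^{0.4}-1)\sqrt M<\sqrt M/2 .$$
Thus the singular values of $\mathcal V$ lie in $[\sqrt M/2,\,3\sqrt M/2]$. Since $r^M=\delta^{-2}$, every sequence $s_t=\sum_jv_j(rz_j)^t$ satisfies
$$\tfrac12\sqrt M\|v\|\le\|s_{[0,M-1]}\|\le\|s_{[0,2M-1]}\|\le c_\delta\sqrt M\|v\|. \tag{21}$$
These sequences are exactly the solutions of $a(q)s=0$, which proves (d).

**Part III: A sampling inequality.** Set $\mu_j=\Delta_j^{\delta-1}/M$. For $1\le i\le\nu$, let $I_i$ consist of the indices $j$ for which the distance from $\tau\omega_j$ to $2\pi\mathbb Z$ lies in $[(i-1)\pi/\nu,\,i\pi/\nu]$. These sets cover all indices, and $\Delta_j\ge i/\nu$ on $I_i$.

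The angles belonging to $I_i$ lie in two families of $\tau$ equally spaced arcs. Each arc has length $\pi/(\tau\nu)\le8\pi/M$ and so contains at most six angles. Hence $I_i$ splits into twelve $\pi/\tau$-separated sets, each with at most $\tau$ elements. It follows that
$$\#\{j:\Delta_j\le x\}\le12\tau\nu x\le3Mx. \tag{22}$$
By the large sieve, every polynomial $f$ with $\deg f<\tau$ satisfies
$$\sum_j\mu_j|f(z_j)|^2\le\frac{36\tau}{M}\sum_{i=1}^\nu(i/\nu)^{\delta-1}\|f\|^2\le\frac9\delta\|f\|^2 .$$
Passing to the adjoint operator gives, for all $v\in\mathbb C^M$,
$$\sum_{k<\tau}\Big|\sum_jv_jz_j^{-k}\Big|^2\le\frac9\delta\sum_j\frac{|v_j|^2}{\mu_j}. \tag{23}$$

We claim that every polynomial $f$ with $\deg f<M+\tau$ satisfies
$$\|f\|^2\le c_\delta\Big(\sum_j\mu_j|f(rz_j)|^2+\frac1{\tau G_*^2}\sum_{\zeta^\tau=1}|f(\zeta)|^2\Big). \tag{24}$$

To prove this, put $F(z)=f(rz)$ and divide by $\Phi$:
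$$F=F_0+\Phi F_1,\qquad\deg F_0<M,\quad\deg F_1<\tau .$$
Since $\deg F_1<\tau$, we have $\|G(z^\tau)F_1\|=\|G\|\|F_1\|$, and the same holds for the reflected factor. Therefore
$$\|f\|\le\|F\|\le\|F_0\|+3\|F_1\| .$$
The bound on the singular values of $\mathcal V$, together with $\mu_j\ge1/(3M)$, gives
$$\|F_0\|^2\le\frac4M\sum_j|F(z_j)|^2\le12\sum_j\mu_j|f(rz_j)|^2 .$$

It remains to bound $F_1$. By partial fractions,
$$F_1(z)=\frac{F(z)}{\Phi(z)}-\sum_j\frac{F(z_j)}{\Phi'(z_j)(z-z_j)} .$$
Evaluate at $z=\zeta/r$ with $\zeta^\tau=1$. Summing a finite geometric series gives
$$F_1(\zeta/r)=\frac{f(\zeta)}{a(\zeta)}+\sum_{k<\tau}(\zeta/r)^k\sum_jv_jz_j^{-k},\qquad v_j=\frac{F(z_j)}{z_j\Phi'(z_j)\big(1-(rz_j)^{-\tau}\big)} .$$
Since $r^{-\tau}\le e^{-1/\nu}$,
$$|1-(rz_j)^{-\tau}|\ge\max\Big\{\frac1{2\nu},\ \frac{|1-z_j^\tau|}2\Big\}\ge\frac{\Delta_j}4 .$$
Together with (20), this yields $|v_j|\le c\mu_j|F(z_j)|$. Parseval's identity on the $\tau$th roots of unity, (19) and (23) now give
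$$r^{-2\tau}\|F_1\|^2\le\frac1\tau\sum_\zeta|F_1(\zeta/r)|^2\le\frac{c}{\tau G_*^2}\sum_\zeta|f(\zeta)|^2+\frac c\delta\sum_j\mu_j|f(rz_j)|^2 .$$
Since $r^{2\tau}\le1/\delta$, this proves (24).

**Part IV: The data.** Define
$$\phi_t=\frac1{\sqrt\tau}\sum_{\zeta^\tau=1}\pm\,\zeta^t,\qquad g^{\rm d}_t=\sum_j\pm\sqrt{\mu_j}\,(rz_j)^t+\frac{\phi_t}{G_*}.$$
Conjugate points receive equal signs, so both sequences are real. By Part I, $a(q)g^{\rm d}=b(q)\phi$, which completes (a).

We choose the signs by Spencer's theorem, treating each conjugate pair as one real vector. With $N'=\tau$, it gives $|\phi_t|\le c$.

For the sum over $j$, group the indices by $3\cdot2^{-k-1}<\Delta_j\le3\cdot2^{-k}$, $k\ge0$. By (22), group $k$ has at most $\min\{M,\,9M2^{-k}\}$ elements. On this group, $\mu_j\le c\,2^{k(1-\delta)}/M$. Spencer's theorem with $N'=5M$ gives signs such that
$$\Big|\sum_{j\in\text{group }k}\pm\sqrt{\mu_j}\,z_j^t\Big|\le c\,2^{-k\delta/2}\sqrt{k+1},\qquad0\le t<5M .$$
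These bounds are summable in $k$, and $r^t\le\delta^{-10}$ for $t<5M$. This proves (b).

**Part V: Excitation.** Let $\deg f<M+\tau$, and let $\pi_0$ be either the polynomial $1$ or $\chi$. Write $s=f(q)\pi_0(q)g^{\rm d}=s'+s''$, where
$$s'_t=\sum_jv_j(rz_j)^t,\qquad v_j=\pm\sqrt{\mu_j}\,(\pi_0f)(rz_j),\qquad s''_t=\frac1{G_*\sqrt\tau}\sum_\zeta\pm(\pi_0f)(\zeta)\,\zeta^t .$$

Choose a multiple $M'$ of $\tau$ in $[M/2,M]$. The operator $q^{M'}-1$ annihilates $s''$. It multiplies $v_j$ by $(rz_j)^{M'}-1$, whose modulus is at least $1/\delta-1\ge1$. The lower bound in (21) therefore gives
$$\sqrt M\|v\|\le4\|s_{[0,2M-1]}\| .$$
Using the upper bound in (21) for $s'$, we then obtain
$$\frac{M'}{\tau G_*^2}\sum_\zeta|(\pi_0f)(\zeta)|^2=\|s''_{[0,M'-1]}\|^2\le c_\delta\|s_{[0,2M-1]}\|^2 .$$
Finally, $|\pi_0|$ is bounded below on $1\le|z|\le r$. Inserting the last two estimates into (24) gives $M\|f\|^2\le c_\delta\|s_{[0,2M-1]}\|^2$, which is (c). ∎
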